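\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bEP}{\mathbf{E_P}}
\newcommand{\bVP}{\mathbf{Var_P}}
\newcommand{\bR}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Over-mixing alternatives for the weighted edge-count test and the kissing number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edge-count tests reject when two samples have too many within-sample edges in a similarity graph. The opposite tail is ignored, on the grounds that two random samples cannot both avoid themselves. In this paper, we show that they can, and we determine by how much. On the $k$-MST, the smallest possible mean of the weighted edge count, relative to its null mean, is the reciprocal of the strict kissing number of the space. For large samples of comparable size, this holds up to constant factors when $k$ is at least the dimension $d$, and up to a factor $O(d)$ for every $k$. The bound is attained by pure location shifts. In Euclidean space, the MST on the line is the only case in which the two samples cannot both avoid themselves. In every other case there are alternatives along which the power tends to zero for all weights. A single alternative can keep the power near zero until the sample size is doubly exponential in $d$.
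\end{abstract}

\section{Introduction}
\label{sec:intro}

Graph-based tests compare two samples through a similarity graph on the pooled observations. \cite{fr} used the minimum spanning tree (MST), and also the $k$-MST, a union of $k$ successively chosen edge-disjoint MSTs. Their \emph{edge-count test} rejects when few edges join different samples. \cite{hp} proved that, on the MST, it is consistent against every fixed alternative.

Let $R_1$ and $R_2$ be the numbers of edges within the two samples. \cite{cf} identified two patterns under the alternative: both counts exceed their null means, or one exceeds its null mean while the other falls short. Their \emph{generalized edge-count test} responds to a deviation in any direction. \cite{ccs} designed the \emph{weighted edge-count test} for the first pattern, which is typical of location shifts. In Section 7 of that paper, they assert that the remaining pattern, with both counts too small, does not arise from randomly drawn samples. On this basis they propose a \emph{max-type test}, which discards the lower tail of the weighted count. This test has since been developed by \cite{chu} and \cite{zhu}, among others.

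We call the remaining pattern \emph{over-mixing}, since it means that two different populations are better mixed than two identical ones. For a fixed alternative and the MST, the limit theorem of \cite{hp} rules it out as the sample sizes tend to infinity. It does not tell us what can happen at a given sample size.

The known failures of one-sided edge-count tests do not settle the matter. Under high-dimensional scale alternatives, one count falls while the other rises \citep{bmg,cf,chen26}. \cite{bh} and \cite{kan} found local alternatives at which a nearest neighbor test has limiting power zero, but their statistic is a function of only one of the two counts. The closest phenomenon we know of is anti-learning in classification \citep{kc}, where classifiers do worse than chance on special finite configurations whose dimension is comparable to the number of points.

In this work, we ask whether over-mixing occurs and how strong it can be. The answer is governed by the \emph{strict kissing number} $\tau$, the largest number of unit vectors at pairwise distances greater than one. For samples of comparable size, the mean of the weighted count is never below a constant times $1/\tau$ of its null value. Some location shifts bring it down to that level, apart from a factor $1+(\log\tau)/k$. Since $\tau$ is exponential in the dimension, almost all edges can join different samples.

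The paper proceeds as follows. Section \ref{sec:problem} exhibits the problem on Gaussian mixtures. Section \ref{sec:extent} contains the main bounds. Section \ref{sec:low} determines the graphs and dimensions in which over-mixing occurs, and Section \ref{sec:fixed} shows that it can last very long under a fixed alternative. The longer proofs are in the appendices.

\section{The problem}
\label{sec:problem}

We first fix the notation. Sample 1 consists of $m$ draws from $F_1$ and sample 2 of $n$ draws from $F_2$, all independent, with $2\le m\le n$. Let $N=m+n$, $p=m/N$ and $q=n/N$. Distances come from a norm on $\bR^d$. All distributions have Lebesgue densities, so the pairwise distances are distinct almost surely.

For a finite set $V$, let $T_i$ be the minimum spanning forest of the complete graph on $V$ after the edges of $T_1,\dots,T_{i-1}$ are removed. The $k$-MST is $G(V)=T_1\cup\dots\cup T_k$. We write $G$ for the $k$-MST of the pooled sample, where $k<N$. Its number of edges is $|G|$, and the degree of node $i$ is $|G_i|$. The following facts are proved in Appendix \ref{app:facts}.

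\begin{lemma}\label{lem:facts}
Let $V$ have distinct pairwise distances, and let $V'\subset V$.
\begin{enumerate}[(a)]
\item If $v$ is one of the $k$ nearest neighbors of $u$, then $uv\in G(V)$.
\item If $u$ and $v$ are joined by a path of edges that are shorter than $uv$ and are not in $G(V)$, then $uv\notin G(V)$.
\item If every distance within $V'$ is smaller than every distance from $V'$ to $V\setminus V'$, then the edges of $G(V)$ inside $V'$ are those of $G(V')$.
\item If $|V'|\ge k$, at least $k|V\setminus V'|$ edges of $G(V)$ have an endpoint outside $V'$. Moreover, $k|V|-k^2\le|G(V)|\le k|V|$ for every $V$.
\end{enumerate}
\end{lemma}

The weighted edge count is $R_w=qR_1+pR_2$. We rescale it as
$$W=\frac{R_w}{kpqN}=\frac{R_1}{km}+\frac{R_2}{kn},\qquad \rho=\bE(W),$$
where $\bE$ is the expectation under $(F_1,F_2)$. Since $G$ is a union of $k$ forests, $0\le W\le2$. Let $\bEP$ and $\bVP$ denote the mean and variance under the permutation null distribution. Theorem 3.1 of \cite{ccs} states that
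$$\bVP(R_w)\le\frac{mn(m-1)(n-1)}{N(N-1)(N-2)(N-3)}|G|.$$
Together with Lemma \ref{lem:facts}(d), this gives
\begin{equation}\label{eq:null}
\bEP(W)=\frac{(N-2)|G|}{kN(N-1)}=1-O(k/N),\qquad \bVP(W)\le\frac{8}{kN}.
\end{equation}

Let $Z_w$ and $Z_{\rm diff}$ be $R_w$ and $R_1-R_2$, standardized by their permutation means and variances. By Chebyshev's inequality, the weighted permutation test at level $\alpha\in(0,1)$ can reject only if $Z_w\ge-(1-\alpha)^{-1/2}$. Once $N/k$ exceeds a constant depending on $\alpha$, rejection therefore requires $W\ge1/2$. Markov's inequality then gives
\begin{equation}\label{eq:power}
\text{power of the weighted edge-count test}\le2\rho.
\end{equation}
The same holds with a normal critical value. The max-type test rejects when $\max(Z_w,|Z_{\rm diff}|)$ exceeds a fixed positive critical value.

As an illustration, take two distant Gaussian clouds, and let a small fraction of each population lie in the middle of the other cloud:
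\begin{align*}
F_1&=(1-\delta)\,\mathcal N(0,I_d)+\delta\,\mathcal N(\mu,I_d/4),\\
F_2&=(1-\delta)\,\mathcal N(\mu,I_d)+\delta\,\mathcal N(0,I_d/4),\qquad \|\mu\|_2=10\sqrt d.
\end{align*}

\begin{proposition}\label{prop:gauss}
Use the Euclidean distance, and let $k$ be fixed. Suppose that $m=n\to\infty$, $\log N=o(d)$, $\delta\to0$ and $N\delta\to\infty$. Then $W\to0$ in probability. The edge-count, weighted and max-type tests have power tending to $0$, while the generalized test has power tending to $1$.
\end{proposition}

\begin{proof}
Call an observation narrow if its component has covariance $I_d/4$, and wide otherwise. Let $M_i$ be the number of narrow observations in sample $i$. By chi-square tail bounds, the following holds uniformly with probability tending to one. Within a cloud, the squared distance divided by $d$ is $1/2+o(1)$ for two narrow observations, $5/4+o(1)$ for a narrow and a wide one, and $2+o(1)$ for two wide ones. Distances between clouds are larger, and $M_1,M_2\ge k$.

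By Lemma \ref{lem:facts}(a), each wide observation is joined to $k$ narrow observations of the other sample. By parts (c) and (d), the narrow observations of sample $i$ span between $kM_i-k^2$ and $kM_i$ edges. As $|G|\le kN$, there are at most $2k^2$ further edges. So $|R_i-kM_i|\le2k^2$. Hence $W\to0$, and $Z_w\to-\infty$ by \eqref{eq:null}.

Also, $R_1-R_2=O_P(\sqrt{N\delta})$. This difference equals the total degree of sample 1 minus $|G|$. Its permutation mean is thus zero, and its permutation variance is
$$\frac{mn}{N(N-1)}\sum_{i=1}^N\big(|G_i|-2|G|/N\big)^2.$$
All but $o_P(N)$ nodes have degree $k$, while $2|G|/N\to2k$. So the variance is at least of order $N$, and $Z_{\rm diff}\to0$. Finally, the edge-count and weighted tests coincide when $m=n$, and the generalized statistic is at least $Z_w^2$ and has permutation mean $2$.
\end{proof}

Here the narrow observations act as hubs in the sense of \cite{hubs}. The example shows that discarding the lower tail of $Z_w$ can cost all the power, even when the means are far apart. It uses a dimension that grows with $N$. We next find what is possible in a given dimension.

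\section{The extent of over-mixing}
\label{sec:extent}

In this section the norm is arbitrary, and $\tau$ is its strict kissing number. This number also governs the degrees in an MST \citep{rs}. A volume comparison gives $2\le\tau\le3^d$.

Say that $x,x'\ne y$ \emph{conflict at $y$} if the unit vectors along $x-y$ and $x'-y$ are at distance at most one. If they conflict and $r=\|x-y\|\ge r'=\|x'-y\|$, then
\begin{equation}\label{eq:conflict}
\|x-x'\|\le(r-r')+r'=\|x-y\|.
\end{equation}
Any $\tau+1$ points contain a conflicting pair. So, by Tur\'an's theorem,
\begin{equation}\label{eq:turan}
\text{any $M$ points contain at least }\frac{M^2}{2\tau}-\frac M2\text{ conflicting pairs.}
\end{equation}

\begin{theorem}\label{thm:lower}
For all $F_1$ and $F_2$,
$$\bE(R_1)\ge\frac{km(m-1)}{4(m+2\tau n)},\qquad \bE(R_2)\ge\frac{kn(n-1)}{4(n+2\tau m)}.$$
In particular, $\rho\ge\dfrac1{32(1+p\tau)}$.
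\end{theorem}

\begin{proof}
Let $u(x,y)=F_1\{z:\|z-x\|\le\|y-x\|\}$. We first show that, for every $y$ and $t\ge0$,
\begin{equation}\label{eq:stone}
F_1\{x:u(x,y)\le t\}\le2\tau t.
\end{equation}
This is a form of the lemma of \cite{stone}. His covering by cones is replaced here by Tur\'an's theorem, applied to random vectors as in \cite{katona}.

Let $A$ be the set in \eqref{eq:stone}, and suppose that $F_1(A)>0$. Apply \eqref{eq:turan} to $M$ independent draws from $F_1(\cdot\mid A)$, take expectations, and let $M\to\infty$. This shows that two such draws conflict at $y$ with probability at least $1/\tau$. By \eqref{eq:conflict} and the definition of $A$, the same probability is at most $2t/F_1(A)$. This proves \eqref{eq:stone}.

Let $X_1,X_2$ be two observations of sample 1. The variable $\zeta=u(X_1,X_2)$ is uniform on $[0,1]$ and independent of the observations other than $X_2$. An observation $Z$ that is closer to $X_1$ than $X_2$ is must satisfy $u(X_1,Z)\le\zeta$. Given $\zeta=t$, this inequality has probability $t$ if $Z$ is in sample 1. By \eqref{eq:stone}, it has probability at most $2\tau t$ if $Z$ is in sample 2. Markov's inequality and Lemma \ref{lem:facts}(a) show that $X_1X_2\in G$ with probability at least
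$$\int_0^1\Big(1-\frac{(m+2\tau n)t}{k}\Big)_+dt=\frac{k}{2(m+2\tau n)}.$$
Multiplying by $\binom m2$ gives the bound for $R_1$, and the proof for $R_2$ is the same. The last claim follows from the bound for $R_2$, because $n-1\ge N/4$ and $n+2\tau m\le2N(1+p\tau)$.
\end{proof}

The bound is nearly attained, even among the location alternatives for which the weighted test was designed.

\begin{theorem}\label{thm:upper}
Let $\ell=k+\log\min(\tau,N)$. There are a distribution $F_1$ with a smooth, compactly supported density and a translate $F_2$ of it, with disjoint supports, such that
$$\rho\le C\left(\frac{\ell}{kp\tau}+\sqrt{\frac\ell m}\right),$$
where $C$ is an absolute constant. Suppose further that the space and $k$ are fixed, $N\to\infty$, $p\to\lambda>0$, and $C(k+\log\tau)<k\lambda\tau$. Then the power of the weighted edge-count test against these alternatives tends to $0$.
\end{theorem}

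The proof is in Appendix \ref{app:upper}. The distributions live on concentric shells that alternate between the two samples, and each shell is part of a kissing configuration. The nearest neighbors of an observation then lie on the next shell inward, unless another observation falls at the same point of the configuration.

\begin{corollary}\label{cor:main}
Fix the space and $k$, and let $N\to\infty$ with $p\to\lambda>0$. Let $\rho_*$ be the infimum of $\rho$, either over all pairs $(F_1,F_2)$ or over all location shifts. Then, with an absolute constant $C'$,
$$\frac{1}{32(1+\lambda\tau)}\le\liminf\rho_*\le\limsup\rho_*\le\frac{C'}{1+\lambda\tau}\Big(1+\frac{\log\tau}{k}\Big).$$
For $k\ge d$, the two sides agree up to an absolute constant.
\end{corollary}

This follows from the two theorems, using $\rho\le2$ when $\lambda\tau\le1$.

\begin{remark}\label{rem:kiss}
For the maximum norm, $\tau=2^d$. For the Euclidean norm, $\kappa_{d-1}\le\tau\le\kappa_d$, where $\kappa_d$ is the usual kissing number. To see the first inequality, append the coordinate $4^i\epsilon$ to the $i$th vector of a kissing configuration in $\bR^{d-1}$, and normalize. For small $\epsilon$, all inner products between distinct vectors are below $1/2$. The classical bounds on $\kappa_d$ \citep[Chapter 1]{cs} thus give
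$$2^{(0.2075+o(1))d}\le\tau\le2^{(0.401+o(1))d}.$$
Finding the exponential rate of $\rho_*$ in $d$ is therefore the same problem as finding that of the kissing number.
\end{remark}

\section{Low dimensions}
\label{sec:low}

Because of its constants, Corollary \ref{cor:main} does not decide whether over-mixing occurs when $d$ is small. We now settle this for the Euclidean distance.

\subsection{The MST on the line}

\cite{ccs} showed that the permutation variance of $aR_1+(1-a)R_2$ is minimized by $\tilde R_w=\tilde qR_1+\tilde pR_2$, where $\tilde p=(m-1)/(N-2)$ and $\tilde q=1-\tilde p$. These weights have a second characterization.

\begin{theorem}\label{thm:line}
Let $d=k=1$. The mean of $aR_1+(1-a)R_2$ is at least its null mean for all $F_1,F_2$ if and only if $a=\tilde q$. In particular, $\bE(R_1)$ and $\bE(R_2)$ are never both below their null values.
\end{theorem}

\begin{proof}
We identify $F_1$ and $F_2$ with their distribution functions. Let $D$ count the consecutive pairs with sample 1 on the left and sample 2 on the right. Let $I_1$ indicate that the largest observation is in sample 1, and $I_2$ that the smallest is in sample 2. Then $R_1=m-D-I_1$ and $R_2=n-D-I_2$.

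Let $X\sim F_1$ and $Y\sim F_2$ be independent, and put $A_i=1-F_i(Y)+F_i(X)$. The weighted arithmetic--geometric mean inequality gives
\begin{align*}
\bE(D)&=mn\,\bE\big(A_1^{m-1}A_2^{n-1};X<Y\big)
\le mn\,\bE\big(\tilde pA_1^{N-2}+\tilde qA_2^{N-2};X<Y\big)\\
&=\frac{mn}{N-1}\Big(1-\tilde p\,\bE(1-F_1(Y))^{N-1}-\tilde q\,\bE F_2(X)^{N-1}\Big).
\end{align*}
In the last step, the first term is integrated over $X$ and the second over $Y$. The same inequality gives
\begin{align*}
\bE(I_1)&=m\,\bE\big(F_1(X)^{m-1}F_2(X)^n\big)\le\frac{m(m-1)}{N(N-1)}+\frac{mn}{N-1}\bE F_2(X)^{N-1},\\
\bE(I_2)&\le\frac{n(n-1)}{N(N-1)}+\frac{mn}{N-1}\bE(1-F_1(Y))^{N-1}.
\end{align*}
Adding these, we get a bound on $\bE(D+\tilde qI_1+\tilde pI_2)$ that does not depend on $F_1$ or $F_2$. It is an equality when $F_1=F_2$. So $\bE(\tilde R_w)$ is smallest under the null.

For the converse, take $F_2(x)=x$ and $F_1(x)=x+\epsilon h(x)$ on $[0,1]$, with $h(x)=x(1-x)(2x-1)$. By the first part, $\bE(\tilde R_w)$ has derivative zero at $\epsilon=0$. The derivative of $\bE(R_1-R_2)=m-n-\bE(I_1)+\bE(I_2)$ is
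$$mn\int_0^1\big(x^{N-2}-(1-x)^{N-2}\big)h(x)\,dx>0.$$
Now $aR_1+(1-a)R_2=\tilde R_w+(a-\tilde q)(R_1-R_2)$. If $a\ne\tilde q$, its mean falls below the null mean for small $\epsilon$ of one sign.
\end{proof}

\subsection{All other cases}

\begin{theorem}\label{thm:all}
Fix $(d,k)\ne(1,1)$, and let $N\to\infty$ with $p\to\lambda>0$. There are $c>0$ and a sequence of alternatives such that, with probability tending to one,
$$R_1\le\bEP(R_1)-cN\quad\text{and}\quad R_2\le\bEP(R_2)-cN.$$
For any weights $a=a_N\in[0,1]$, the permutation test that rejects for large $aR_1+(1-a)R_2$ has power tending to $0$.
\end{theorem}

The proof is in Appendix \ref{app:all}. Thus over-mixing already occurs for the MST in the plane and for the 2-MST on the line.

\section{Fixed alternatives}
\label{sec:fixed}

The alternatives above depend on the sample sizes. For the MST, some such dependence is unavoidable, because the weighted test is consistent \citep[Theorem 5.5]{ccs}. One might still hope that a fixed alternative over-mixes only over a short range of sample sizes. This is not the case.

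\begin{theorem}\label{thm:fixed}
Use the Euclidean distance, and let $m=n$. For every $k$ and $\epsilon>0$, there are $n_0$ and $c>0$ with the following property. For all large $d$, there is a single pair $(F_1,F_2)$ on $\bR^d$, with disjoint supports, such that
$$\rho\le\epsilon\quad\text{for all }n\text{ with }\ n_0\le n\le\exp(e^{cd}).$$
\end{theorem}

The proof is in Appendix \ref{app:fixed}. By \eqref{eq:power}, after $n_0$ is enlarged to suit the level, the power is at most $2\epsilon$ throughout this range. The lower end of the range does not depend on $d$.

\section{Conclusion}

Two independent samples can both have too few within-sample edges on every Euclidean $k$-MST other than the MST on the line. The size of the effect is set by the strict kissing number, and location shifts realize it. A very negative $Z_w$ is therefore evidence against the null hypothesis. The generalized edge-count test uses this evidence, while the weighted and max-type tests do not.

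Some questions remain open. For $k$ much smaller than $\log\tau$, the bounds in Corollary \ref{cor:main} differ by a factor of order $(\log\tau)/k=O(d/k)$. We have not proved an upper limit for the range in Theorem \ref{thm:fixed}. Our arguments also do not cover graphs built from minimum distance pairings, for which Lemma \ref{lem:facts}(a) fails.

\appendix

\section{Proof of Lemma \ref{lem:facts}}
\label{app:facts}

We use the cycle rule for minimum spanning forests. Let $uv$ be an edge outside $T_1\cup\dots\cup T_{i-1}$. Then $uv\notin T_i$ if and only if $u$ and $v$ are joined by a path of shorter edges avoiding $T_1\cup\dots\cup T_{i-1}$. In that case there is such a path in $T_i$.

If $uv\notin G(V)$, each of the $k$ forests has an edge at $u$ shorter than $uv$. This proves (a). Part (b) is immediate from the rule. For (c), a path that starts in $V'$ and uses only edges shorter than some edge inside $V'$ cannot leave $V'$. Now use induction on $i$.

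For (d), let $A$ be the set of nodes of $V\setminus V'$ that are adjacent in $G(V)$ to all of $V'$. Let $B=V\setminus(V'\cup A)$. There are at least $k|A|$ edges between $A$ and $V'$. Each node of $B$ is non-adjacent to some node of $V'$, so it is connected to $V'$ in every $T_i$. Root each component of $T_i$ that meets $V'$ at a node of $V'$. The edges from the nodes of $B$ to their parents give $|B|$ further edges for each $i$. The total is at least $k|A|+k|B|$, as claimed.

Taking $|V'|=k$ gives $|G(V)|\ge k|V|-k^2$, and this bound is trivial if $|V|<k$. The upper bound holds because each $T_i$ is a forest.

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

Let $\tau'=\min(\tau,N)$, $t=\lceil\tau'/2\rceil$ and $J=\lfloor\sqrt{m/(16\ell)}\rfloor$. If $J<2$, the bound follows from $\rho\le2$. So assume that $J\ge2$. Then $m/(64\ell)\le J^2\le m/(16\ell)$.

\paragraph{The shells.}
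Take a set $U$ of $\tau'$ unit vectors at pairwise distances greater than one. A norm is differentiable almost everywhere. After a small random perturbation and normalization, we may therefore assume that it has a derivative $\varphi_u$ at each $u\in U$, and that $\varphi_u(u')\ne0$ for all $u,u'\in U$. Note that $\varphi_{-u}=-\varphi_u$. Let $1+\eta$, with $\eta>0$, be the smallest distance in $U$.

We choose sets $U_1,\dots,U_{2J}$ of size $t$, each contained in $U$ or in $-U$, such that
\begin{equation}\label{eq:front}
|\{u'\in U_{j-1}:\varphi_u(u')>0\}|\ge t/2\qquad\text{for all }u\in U_j,\ j\ge2.
\end{equation}
The set $U_1$ is arbitrary. Given $U_{j-1}$, the inequality holds for at least one of $u$ and $-u$, for each $u\in U$. So it holds for $t$ elements of $U$ or for $t$ elements of $-U$, and we take these as $U_j$.

Shell $j$ consists of the \emph{sites} $\theta^ju$, $u\in U_j$. A site $\theta^{j-1}u'$ of shell $j-1$ is \emph{in front of} $\theta^ju$ if $\varphi_u(u')>0$. As $\theta\to\infty$, the distance from $\theta^ju$ is
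\begin{itemize}
\item $\theta^j-\theta^{j-1}\varphi_u(u')+o(\theta^{j-1})$ to the site $\theta^{j-1}u'$,
\item $\theta^j+o(\theta^{j-1})$ to each site of shells $1,\dots,j-2$,
\item at least $(1+\eta)\theta^j$ to every other site.
\end{itemize}
Fix $\theta>3$ so large that the sites in front of any site are strictly closer to it than all the other sites are.

\paragraph{The distributions.}
Place copies of this configuration at $c\mu$, $c=0,\dots,J$, where $\|\mu\|>4\theta^{2J}$. Let $F_1$ be uniform on the $J^2t$ sites that lie in shell $j$ of copy $c$ with $c+j$ even and $c<J$. Its translate $F_2$ by $\mu$ is uniform on the sites with $c+j$ odd and $c>0$.

Convolve both with the same smooth bump. We take its support so small that observations at one site are closer than any two at different sites, and that all strict inequalities between distances of sites are preserved.

Call an observation \emph{good} if at least $k$ observations lie at sites in front of its own, and \emph{bad} otherwise. Observations in front belong to the other sample. Let $b_i$ be the number of bad observations in sample $i$. Let $a_x$ be the number of other observations at the site of $x$. We claim that
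\begin{equation}\label{eq:count}
R_i\le kb_i+\sum_{x\text{ in sample }i}a_x+2(J+1)k^2,\qquad i=1,2.
\end{equation}

\paragraph{Proof of \eqref{eq:count}.}
Fix a copy. Let $S_j$ be the set of observations in its shell $j$, and let $V_j=S_1\cup\dots\cup S_j$. By Lemma \ref{lem:facts}(c), the edges of $G$ inside $V_j$ are those of $G(V_j)$. Let $j_0$ be the first index with $|V_{j_0}|\ge k$, or $2J$ if there is none. Every observation in $V_{j_0}$ is bad. As $G$ is a union of $k$ forests, the number of edges within sample $i$ inside $V_{j_0}$ is at most $k$ times the number of its observations there.

For $j>j_0$, let $e_j$ be the number of edges of $G(V_j)$ with an endpoint in $S_j$. By Lemma \ref{lem:facts}(d),
$$e_j\ge k|S_j|\qquad\text{and}\qquad\sum_{j>j_0}(e_j-k|S_j|)\le k|V_{j_0}|-|G(V_{j_0})|\le k^2.$$
One of these $e_j$ edges can lie within sample $i$ only if shell $j$ belongs to sample $i$. By Lemma \ref{lem:facts}(a), each good $x\in S_j$ is joined to at least $k-a_x$ observations in front of it. These are between-sample edges, and they are distinct for distinct $x$. So the number of within-sample edges among the $e_j$ is at most
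$$(e_j-k|S_j|)+k\,|\{x\in S_j:x\text{ is bad}\}|+\sum_{x\in S_j}a_x.$$
We sum this over the shells of sample $i$ and over the copies. Finally, by Lemma \ref{lem:facts}(d), the copies contain at least $kN-(J+1)k^2$ edges in total. So at most $(J+1)k^2$ edges join different copies. This proves \eqref{eq:count}.

\paragraph{Expectations.}
An observation falls in copy $0$ or $J$, or in a first shell, with probability at most $2/J$. Otherwise, by \eqref{eq:front}, the number of observations in front of it is binomial with mean at least $m/(2J^2)\ge8\ell$. A binomial variable with mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$. So the observation is then bad with probability at most $e^{-\ell}\le1/\tau'$.

Also, $\bE(a_x)$ is at most $m/(J^2t)$ in sample 1 and at most $n/(J^2t)$ in sample 2. Hence \eqref{eq:count} gives
$$\rho\le\frac4J+\frac2{\tau'}+\frac{N}{kJ^2t}+\frac{4(J+1)k}{m}\le\frac{129\,\ell}{kp\tau'}+34\sqrt{\frac\ell m}.$$
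If $\tau'=N$, then $\ell/(kp\tau')\le\ell/m\le\sqrt{\ell/m}$. The stated bound follows in either case.

\paragraph{Power.}
When the space and $k$ are fixed and $p\to\lambda>0$, the shell sizes have bounded second moments. Moving one observation affects the right side of \eqref{eq:count} only through its old and new shells and the two shells just outside these. The change is at most a constant times one plus their total size. By the Efron--Stein inequality, the right side has variance $O(N)$. So
$$W\le\frac{C(k+\log\tau)}{k\lambda\tau}+o_P(1).$$
If this constant is below one, then $Z_w\to-\infty$ by \eqref{eq:null}, and the power tends to $0$.

\section{Proof of Theorem \ref{thm:all}}
\label{app:all}

\paragraph{Degrees.}
Let $v$ have $D$ neighbors in $T_i$. If two of them conflict at $v$, the edge between them lies in $T_1\cup\dots\cup T_{i-1}$, by \eqref{eq:conflict} and the cycle rule. So \eqref{eq:turan} gives $D^2/(2\tau)-D/2\le(i-1)D$, that is, $D\le(2i-1)\tau$. All degrees in a $k$-MST are therefore at most $\Delta=k^2\tau$.

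\paragraph{A local configuration.}
We construct a finite measure $\Lambda$ and a function $h$, with $|h|\le1$ and $\int h\,d\Lambda=0$, such that a Poisson process $\Pi$ of intensity $\Lambda$ satisfies
\begin{equation}\label{eq:gadget}
\bE\,\psi(\Pi)<0,\qquad\text{where }\psi(V)=\sum_{uv\in G(V)}h(u)h(v).
\end{equation}
The measure $\Lambda$ is uniform on each of a few very small balls, which we name by their centers. Three \emph{test} balls $x,y,z$ have masses $\epsilon,2\epsilon,\epsilon$, and $h$ equals $1,-1,1$ on them. The other balls form the background, where $h=0$.

Add to the background process one uniform point from test ball $r$ and one from test ball $s$. Let $\omega_{rs}$ be the probability that these two points are not adjacent in the $k$-MST. It does not depend on $\epsilon$, and $\omega_{rr}=0$ by Lemma \ref{lem:facts}(a). Conditioning on the number of test points and using $\int h\,d\Lambda=0$, we get
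\begin{equation}\label{eq:expand}
\bE\,\psi(\Pi)=-\epsilon^2(\omega_{xz}-2\omega_{xy}-2\omega_{yz})+O(\epsilon^3).
\end{equation}

For $d\ge2$, take $x=(-5,0)$, $y=(0,0)$, $z=(5,0)$ and one background ball $b=(0,6)$, with any further coordinates zero. Give $b$ so much mass that it has more than $2\Delta$ points with probability at least $0.9$. By Lemma \ref{lem:facts}(a), $\omega_{xy}=\omega_{yz}=0$. Suppose that the test points are at $x$ and $z$, and that $b$ has more than $2\Delta$ points. One of these is adjacent to neither test point. Since $\sqrt{61}<10$, Lemma \ref{lem:facts}(b) applies, and $\omega_{xz}\ge0.9$.

For $d=1$ and $k\ge2$, take $x=0$, $y=3$, $z=10$, and background balls $b=-1$, $w=2$, $b'=11$. Give $w$ mass $1/2$. Give $b$ and $b'$ so much mass that, with probability at least $0.9$, both have more than $2\Delta$ points.
\begin{itemize}
\item Test points at $y$ and $z$ are consecutive on the line, so $\omega_{yz}=0$.
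\item If $w$ has at most one point, a test point at $x$ is among the two nearest neighbors of a test point at $y$. So $\omega_{xy}\le1-\frac32e^{-1/2}<0.1$.
\item Let the test points be at $x$ and $z$. Suppose that $w$ is occupied and that both $b$ and $b'$ have more than $2\Delta$ points. Then there is a path through $x,b,w,b',z$ with no edge in the $k$-MST. Its edges have lengths close to $1,3,9,1$. By Lemma \ref{lem:facts}(b), $\omega_{xz}\ge0.9(1-e^{-1/2})>0.35$.
\end{itemize}
In both cases \eqref{eq:expand} gives \eqref{eq:gadget} for a small $\epsilon$, which we now fix.

\paragraph{The alternatives.}
Let $J=\lfloor N/\Lambda(\bR^d)\rfloor$. Let $H$ be the probability measure proportional to the sum of $J$ widely separated translates of $\Lambda$, and extend $h$ to each translate. Attach independent uniform signs to the translates, and let $\sigma(z)$ be the sign of the one containing $z$. Define
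$$dF_1=(1+q\sigma h)\,dH,\qquad dF_2=(1-p\sigma h)\,dH.$$

We first allow the sample sizes to be random. Draw $Z_1,\dots,Z_N$ independently from $H$, independently of the signs. Then assign each $Z_i$ independently to sample 1 with probability $p+pq\,\sigma(Z_i)h(Z_i)$, and to sample 2 otherwise. For every choice of signs, the size of sample 1 is Binomial$(N,p)$. Given that it equals $m$, the data are independent samples from $F_1$ and $F_2$.

Let $\Psi$ be the sum, over the translates, of $\psi$ applied to the observations in each. Averaging over signs and labels, and using Lemma \ref{lem:facts}(c), we get
$$\bE(R_1\mid Z)=p^2|G|+p^2q^2\Psi,\qquad\bE(R_2\mid Z)=q^2|G|+p^2q^2\Psi.$$
The number $N_j$ of observations in translate $j$ converges in law to Poisson$(\Lambda(\bR^d))$ and has bounded moments. Since $|\psi(V)|\le k|V|$, it follows that $\bE(\Psi)/J\to\bE\,\psi(\Pi)<0$.

Moving one $Z_i$ from translate $j$ to translate $j'$ changes $\Psi$ by at most $2k(N_j+N_{j'}+1)$. So $\Psi$ has variance $O(N)$, by the Efron--Stein inequality. Given $Z$, each $R_i$ is a function of the signs and of $N$ independent uniform variables that generate the labels. Changing sign $j$ changes it by at most $\Delta N_j$, and changing one uniform variable changes it by at most $\Delta$. So its conditional variance has expectation $O(N)$.

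By Chebyshev's inequality, there is $c>0$ such that
$$R_1\le p^2|G|-2cN\quad\text{and}\quad R_2\le q^2|G|-2cN$$
outside an event of probability $O(1/N)$. Sample 1 has size $m$ with probability of order $N^{-1/2}$, the same for all signs. So, for some choice of signs, the exceptional event has conditional probability $O(N^{-1/2})$ given this size. As $\bEP(R_1)=p^2|G|+O(1)$ and $\bEP(R_2)=q^2|G|+O(1)$, the first claim follows.

The degrees are bounded, and the indicators of two edges with no common node have permutation covariance $O(1/N)$. So $\bVP(aR_1+(1-a)R_2)=O(N)$, uniformly in $a\in[0,1]$. The standardized statistic tends to $-\infty$, which proves the second claim.

\section{Proof of Theorem \ref{thm:fixed}}
\label{app:fixed}

Fix an integer $M\ge\max(4,26/\epsilon)$. Let $u_1,\dots,u_{\tau'}$ be a largest set of unit vectors in the hyperplane $\{x_d=0\}$ at pairwise distances greater than one. Let $1+\eta$ be the smallest of these distances. Put
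$$Q=\lfloor(\tau')^{1/M}\rfloor,\qquad L=\lfloor Q/(kM^3)\rfloor.$$
By Remark \ref{rem:kiss}, $L\ge e^{cd}$ for some $c>0$ and all large $d$. It therefore suffices to show that $\rho\le26/M$ whenever $kM^3\le n\le Q^{ML}$.

\paragraph{The sites.}
Take $M$ rooted trees, indexed by $t=0,\dots,M-1$, with all leaves at depth $L+1$. In tree $t$ the root has $Q^{M-t}$ children, and every other internal node has $Q^M\le\tau'$ children. The number of nodes at depth $j\ge1$ is $B_j=Q^{Mj-t}$.

Place the roots far apart in the hyperplane. If a node $v$ of depth $j$ is at $c_v$, place its $i$th child at $c_v+\theta^{-j}u_i$. Give $v$ two sites, $c_v\pm\theta^{-j-1}e_d$, where $e_d$ is the last coordinate vector. At a leaf, the upper site belongs to sample 1 and the lower site to sample 2. At an internal node the assignment is reversed.

Let $x$ be a leaf site, with ancestors $v$ at depth $j\le L$ and $v'$ at depth $j+1$. When $j=L$, $v'$ is the leaf itself. The distance from $x$ is
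\begin{itemize}
\item $\theta^{-j}(1+O(1/\theta))$ to each site of $v$,
\item at least $\theta^{-j}(1+\eta-O(1/\theta))$ to the sites in the subtrees of the other children of $v$,
\item at least $\theta^{-j+1}(1-O(1/\theta))$ to the sites outside the subtree of $v$.
\end{itemize}
Of the two sites of $v$, the one on the same side of the hyperplane as $x$ is strictly closer, and it belongs to the other sample. We call it the \emph{$j$th target} of $x$. For large $\theta$, it is the unique site nearest to $x$ outside the subtree of $v'$. We replace each site by a ball so small that this remains true.

\paragraph{The distributions.}
Each $F_i$ gives mass $1/M$ to each tree. A fraction $1/M$ of this goes to the root, a fraction $1/(ML)$ to each depth $1,\dots,L$, and the rest to the leaves. Within a depth, the mass is uniform on the balls of sample $i$.

Call tree $t$ \emph{tuned} if $n\le B_1$, in which case we put $j=0$, or if $QB_j\le n\le B_{j+1}$ for some $1\le j\le L$. Since $n\le Q^{ML}\le B_{L+1}$, a tree that is not tuned has $Q^{Mj-t}<n<Q^{Mj-t+1}$ for some $j$. This happens for at most one $t$.

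Consider an observation at a leaf of a tuned tree, with $j$ as above. Call it \emph{good} if it is the only observation in the subtree of its ancestor at depth $j+1$, and its $j$th target has at least $k$ observations. The first condition fails with probability at most $2n/(MB_{j+1})\le2/M$. The number of observations at the target is binomial. Its mean is $n/M^2\ge kM$ if $j=0$, and
$$\frac{n}{M^2LB_j}\ge\frac{Q}{M^2L}\ge kM$$
if $j\ge1$. So the second condition fails with probability at most $e^{-M/8}\le8/M$.

An observation falls in a tree that is not tuned with probability at most $1/M$, and at an internal node with probability $2/M$. So each observation is good with probability at least $1-13/M$.

By Lemma \ref{lem:facts}(a), a good observation is joined to $k$ observations at its target. These are between-sample edges. They are all distinct, because each has exactly one endpoint at a leaf. Since $|G|\le kN$, we get $\bE(R_1+R_2)\le13kN/M$, and hence $\rho\le26/M\le\epsilon$.

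\end{document}
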